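# A Short Convergence Proof for a Subspace Framework in $\mathcal L_\infty$ Model Reduction under Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the quadratic convergence estimate for Mengi's subspace framework for $\mathcal L_\infty$ model reduction. The estimate concerns two consecutive iterates near a minimizer with invertible Hessian. It assumes that the full and projected errors each have a single nondegenerate peak, and that the projected objectives have uniformly bounded third derivatives. The original argument computes and compares the gradients and Hessians of the full and projected objectives. We show instead, by the triangle inequality, that the two objectives differ by a term of fourth order. One Taylor estimate then finishes the proof. The Hessian hypothesis turns out never to hold in the original, redundant parametrization, so we prove the theorem for arbitrary smooth families of reduced systems, where it can hold. The same inequality gives a conditional quadratic estimate at minimizers with several peaks and quadratic growth, for a variant that interpolates at every peak.

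## 1. Introduction

A descriptor system with real matrices $(A,E,B,C,D)$ has the transfer function
$$H(s)=C(sE-A)^{-1}B+D .$$
In $\mathcal L_\infty$ model reduction, one approximates $H$ uniformly on the imaginary axis by the transfer function of a system of prescribed small order.

Let the matrices $(A^{\rm red},E^{\rm red},B^{\rm red},C^{\rm red},D^{\rm red})$ of the candidate system be real, smooth (that is, $C^\infty$) functions of a parameter $x$ in an open subset of $\mathbb R^q$. Write $H(s;x)$ for its transfer function. The objective to be minimized is
$$\mathcal F(x)=\sup_{\omega\ge0}\sigma(\omega;x),\qquad \sigma(\omega;x)=\|H(\mathrm i\omega)-H(\mathrm i\omega;x)\| . \tag{1.1}$$
Norms are Euclidean or induced by the Euclidean norm, so $\sigma$ is a largest singular value. Every pencil is assumed invertible at the frequencies where its transfer function is evaluated.

In [7], the vector $x$ lists the entries of a tridiagonal $A^{\rm red}$, a diagonal $E^{\rm red}$, and $B^{\rm red},C^{\rm red},D^{\rm red}$. We call this the *full parametrization*.

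### 1.1. Literature and Contributions

Mengi [7] minimizes (1.1) by replacing $H$ with a sequence of small interpolants $H_r$ and minimizing the resulting objectives $\mathcal F_r$. The method builds on the subspace frameworks in [1, 4]. Its main theorem [7, Theorem 5.3] states that, under smoothness and nondegeneracy assumptions, consecutive iterates near a minimizer $x_*$ satisfy
$$\|x_{r+1}-x_*\|\le\gamma\,\|x_r-x_*\|^2$$
with $\gamma$ independent of $r$. Our numbering and comments refer to the preprint version of [7].

The proof in [7] starts from a cited interpolation theorem. It compares the singular vectors and the first and second partial derivatives of two singular value functions, and finds the Hessians of $\mathcal F$ and $\mathcal F_{r+1}$ by implicit differentiation. It then subtracts two Taylor expansions and inverts the Hessian uniformly on a ball.

Our proof uses the fact that $H-H_{r+1}$ does not depend on $x$. Consequently $\mathcal F-\mathcal F_{r+1}$ is bounded above and below by the interpolation error at two frequencies; see (3.2). This one line replaces the derivative calculations and matches one more derivative than they do. We need no formula for a derivative of a singular value or of an objective, and we use invertibility of the Hessian only at $x_*$. The only outside tools are the implicit function theorem and Taylor's theorem.

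Our hypotheses spell out three regularity conditions that the proof in [7] uses but its assumptions do not list. Section 4.1 identifies them. It also shows that the statement as printed holds without them, because in the full parametrization it is vacuous. Our main proof does not use that observation.

The remaining ingredients are known.

- Lemma 2.1 is a case of [2, Theorem 1]. We prove it with the factorization of the error into two residuals found in [3].
- Lemma 3.1 is standard; compare [1, Proposition 3.4].
- Bounding the new gradient by a power of the step is the usual device for regularized Newton and tensor methods [8], [10, Lemma 3.3].
- Rates have been derived from errors in objective values for univariate subspace methods [6] and in semi-infinite programming [9]. Nonsmooth minimizers in one-parameter eigenvalue optimization are treated in [5].

### 1.2. Outline

Section 2 describes the framework, and Section 3 compares the two objectives. Section 4 proves the theorem and then discusses its hypotheses. Section 5, which is not needed for the theorem, treats several peaks.

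## 2. The Subspace Framework

For real matrices $V_r,W_r$ of equal size with orthonormal columns, let
$$H_r(s)=CV_r\big(W_r^T(sE-A)V_r\big)^{-1}W_r^TB+D .$$
Define $\sigma_r$ and $\mathcal F_r$ by (1.1) with $H_r(\mathrm i\omega)$ in place of $H(\mathrm i\omega)$. The framework passes from $x_r$ to $x_{r+1}$ as follows.

1. Find a maximizer $\omega_r$ of $\sigma(\cdot\,;x_r)$, and put $Z=(\mathrm i\omega_rE-A)^{-1}$.
2. Enlarge the bases so that the range of $V_{r+1}$ contains the real and imaginary parts of the columns of $ZB$ and $ZEZB$. Do the same for $W_{r+1}$ with $(CZ)^T$ and $(CZEZ)^T$.
3. If necessary, enlarge them further until $\omega_r$ also maximizes $\sigma_{r+1}(\cdot\,;x_r)$.
4. Take a local minimizer $x_{r+1}$ of $\mathcal F_{r+1}$.

Maximizers in $\omega$ are global maximizers over $\omega\ge0$ unless stated otherwise. As in [7], the analysis assumes that these steps are carried out exactly.

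**Lemma 2.1.** *As $s\to\mathrm i\omega_r$, we have $H(s)-H_{r+1}(s)=O(|s-\mathrm i\omega_r|^4)$.*

*Proof.* Write $V=V_{r+1}$, $W=W_{r+1}$, $t=s-\mathrm i\omega_r$, and
$$L=sE-A=Z^{-1}+tE,\qquad P=L^{-1}-V(W^TLV)^{-1}W^T .$$
Then $PLV=0$ and $W^TLP=0$. By step 2, the matrices $X=ZB-tZEZB$ and $Y=CZ-tCZEZ$ therefore satisfy $PLX=0$ and $YLP=0$. Hence
$$H(s)-H_{r+1}(s)=CPB=(C-YL)\,P\,(B-LX)=t^4\,C(ZE)^2P(EZ)^2B, \tag{2.1}$$
and $P$ is bounded near $t=0$. ∎

## 3. Interpolation Properties of the Projected Objective

We say that $\sigma$ has a *regular peak* at $(\omega_0,x_0)$ if the following conditions hold.

- **(a)** The point $\omega_0$ is the only maximizer of $\sigma(\cdot\,;x_0)$. For $x$ near $x_0$, maximizers of $\sigma(\cdot\,;x)$ exist, and they tend to $\omega_0$ as $x\to x_0$.
- **(b)** The singular value $\sigma(\omega_0;x_0)$ is simple.
- **(c)** We have $\partial_\omega^2\sigma(\omega_0;x_0)<0$.

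The second part of (a) follows from compactness if $\sigma$ extends continuously in $(\omega,x)$ to $\omega\in[0,\infty]$ and $\omega_0$ is the only maximizer in that interval.

By (a) and (b), $\sigma^2$ is a positive simple root of a characteristic polynomial with smooth coefficients. Thus $\sigma$ is smooth near $(\omega_0,x_0)$, and (c) makes sense. The definition and the next lemma apply equally to $\sigma_{r+1}$.

**Lemma 3.1.** *Let $\sigma$ have a regular peak at $(\omega_0,x_0)$. For $x$ near $x_0$, the maximizer $\omega(x)$ is unique, the functions $\omega(x)$ and $\mathcal F(x)$ are smooth, and the peak at $(\omega(x),x)$ is regular.*

*Proof.* Since $\sigma$ is even in $\omega$, every maximizer near $\omega_0$ solves $\partial_\omega\sigma=0$, even one at the endpoint $0$. By (c) and the implicit function theorem, this equation has exactly one solution $\omega(x)$ near $\omega_0$, and it is smooth in $x$. By (a), it is the maximizer, so $\mathcal F(x)=\sigma(\omega(x);x)$. Conditions (b) and (c) persist by continuity. ∎

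The triangle inequality gives, for every $x$,
$$|\sigma(\omega;x)-\sigma_{r+1}(\omega;x)|\le\Delta(\omega):=\|H(\mathrm i\omega)-H_{r+1}(\mathrm i\omega)\| . \tag{3.1}$$
By Lemma 2.1, $\Delta(\omega)=O(|\omega-\omega_r|^4)$.

**Lemma 3.2.** *Let $\sigma$ have a regular peak at $(\omega_r,x_r)$, and let $\sigma_{r+1}$ satisfy (a) there. Then $\mathcal F-\mathcal F_{r+1}$ is smooth near $x_r$ and is $O(\|x-x_r\|^4)$. In particular, its derivatives of order at most three vanish at $x_r$.*

*Proof.* The function $\sigma_{r+1}$ inherits (b) because $\Delta(\omega_r)=0$. It inherits (c) because it differs from $\sigma$ by $O(|\omega-\omega_r|^4)$. By Lemma 3.1, both objectives are smooth near $x_r$, and $\sigma$ and $\sigma_{r+1}$ have smooth maximizers $\omega(x)$ and $\overline\omega(x)$. Evaluating (3.1) at these two frequencies gives
$$-\Delta(\overline\omega(x))\le\mathcal F(x)-\mathcal F_{r+1}(x)\le\Delta(\omega(x)). \tag{3.2}$$
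Both frequencies are $\omega_r+O(\|x-x_r\|)$, so both bounds are $O(\|x-x_r\|^4)$. ∎

The constants in this lemma may depend on $r$. We will use only the vanishing of the derivatives.

## 4. The Quadratic Convergence Result

Let $x_*$ be a stationary point of $\mathcal F$, such as a local minimizer at which $\mathcal F$ is smooth. Put $e_r=\|x_r-x_*\|$. We make one assumption on the full problem and one on the projected problem.

**Assumption 4.1.** The function $\sigma$ has a regular peak at $(\omega_*,x_*)$ for some $\omega_*$.

**Assumption 4.2.**

- (i) The function $\sigma_{r+1}$ satisfies (a) at $(\omega_r,x_r)$.
- (ii) The function $\mathcal F_{r+1}$ is $C^3$ near the segment $[x_r,x_{r+1}]$. On this segment $\|\nabla^3\mathcal F_{r+1}\|\le M$, with $M$ independent of $r$.

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $\nabla^2\mathcal F(x_*)$ be invertible. There are $\varepsilon,\gamma>0$, depending only on $\sigma$, $x_*$ and $M$, such that*
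$$e_{r+1}\le\gamma\,e_r^2$$
*whenever $e_r,e_{r+1}\le\varepsilon$ and Assumption 4.2 holds.*

*Proof.* We have $\nabla\mathcal F(x)=\nabla^2\mathcal F(x_*)(x-x_*)+o(\|x-x_*\|)$. Hence there are $\varepsilon,\beta,M_0>0$ such that, for $\|x-x_*\|\le\varepsilon$, the conclusions of Lemma 3.1 hold and
$$\|\nabla\mathcal F(x)\|\ge2\beta\|x-x_*\|,\qquad\|\nabla^3\mathcal F(x)\|\le M_0 .$$
Put $N=M+M_0$, and shrink $\varepsilon$ so that $N\varepsilon\le\beta$.

By Lemma 3.2, the map $g=\nabla(\mathcal F-\mathcal F_{r+1})$ and its first derivative vanish at $x_r$. Its second derivative has norm at most $N$ on $[x_r,x_{r+1}]$. Since $\nabla\mathcal F_{r+1}(x_{r+1})=0$, Taylor's theorem gives
$$2\beta e_{r+1}\le\|\nabla\mathcal F(x_{r+1})\|=\|g(x_{r+1})\|\le\tfrac N2(e_r+e_{r+1})^2\le Ne_r^2+\beta e_{r+1}.$$
The claim follows with $\gamma=N/\beta$. ∎

If Assumption 4.2(ii) holds with fourth derivatives in place of third derivatives, the estimate improves to $e_{r+1}\le\gamma e_r^3$. Indeed, Lemma 3.2 shows that the second derivative of $g$ also vanishes at $x_r$. With $M_0$ now bounding $\nabla^4\mathcal F$, the Taylor bound becomes $\frac N6(e_r+e_{r+1})^3$, and the term in $e_{r+1}^3$ is absorbed as before.

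### 4.1. Comparison with the Original Statement

Assumptions 4.1 and 4.2 correspond to Assumptions 5.1 and 5.2 of [7]. There, uniqueness, simplicity and the derivative bound for the projected problem are required on the whole open ball about $x_r$ of radius $\|x_{r+1}-x_r\|$. The point $x_*$ is called a local maximizer, evidently a misprint for minimizer. Stationarity covers both readings.

The following conditions are not listed in those two assumptions, but the argument in [7] uses them.

- Condition (c) is needed to apply the implicit function theorem. The Hessian formula in [7, Section 4] also divides by $\partial_\omega^2\sigma$.
- The second part of (a) is needed to identify the implicit function with the global maximizer.
- Smoothness of $\mathcal F_{r+1}$ up to $x_{r+1}$, a boundary point of the ball, is needed to expand the equation $\nabla\mathcal F_{r+1}(x_{r+1})=0$.

One may instead take as premises that $\mathcal F$ is analytic at $x_*$ and that the gradients and Hessians agree at $x_r$, as announced at the start of [7, Section 5]. The proof of Theorem 4.3 then applies without the three lemmas and without (a)–(c).

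It remains to account for the statement exactly as printed.

**Proposition 4.4.** *In the full parametrization, the Hessian of $\mathcal F$ is singular at every stationary point where it exists.*

*Proof.* For $|t|<1$, multiplying $A^{\rm red},E^{\rm red},B^{\rm red}$ by $1+t$ is an invertible linear change of $x$ that preserves $H(\cdot\,;x)$. It therefore maps stationary points to stationary points. Thus $\nabla\mathcal F(x_*+tv)=0$ for
$$v=(A_*^{\rm red},E_*^{\rm red},B_*^{\rm red},0,0),$$
which is nonzero because the pencil is regular. Differentiating at $t=0$ gives $\nabla^2\mathcal F(x_*)v=0$. ∎

So the printed theorem is true with no added condition, but it has no instances. This is why we stated Theorem 4.3 for general families, in which the obstruction can be absent.

For an example in which only $D^{\rm red}$ varies, take
$$H(s;x)=\frac1{s+2}+x,\qquad H(s)=\frac1{s+2}+\frac{2s(1-s)}{(1+s)^3}.$$
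Here $\sigma(\omega;0)=2\omega/(1+\omega^2)$ for $\omega\ge0$, and there is a regular peak at $(1,0)$ with $\mathcal F(0)=1$. Moreover $\mathcal F(x)\ge\sigma(1;x)=\sqrt{1+x^2}$. Hence $x_*=0$ is a minimizer and $\mathcal F''(0)\ge1$.

## 5. Dealing with Several Peaks

Two of the minimizers computed in [7, Section 8] have four and five peaks, respectively. Inequality (3.1) needs no smoothness, so it still applies to such points.

Let $x_*$ be a local minimizer. Let $X_*$ be the set of parameters with the same transfer function as $x_*$, and put $d(x)=\operatorname{dist}(x,X_*)$.

**Assumption 5.1.**

- (i) The function $\sigma(\cdot\,;x_*)$ has finitely many maximizers $\omega_*^1,\dots,\omega_*^k$, each satisfying (b) and (c). For $x$ near $x_*$, maximizers exist, and they approach this finite set as $x\to x_*$.
- (ii) For some $c>0$, we have $\mathcal F(x)\ge\mathcal F(x_*)+c\,d(x)^2$ near $x_*$.

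As in Lemma 3.1, there are smooth local maximizers $\omega^j(x)$ for $x$ near $x_*$, at least one of which is global. They are constant on $X_*$ near $x_*$. Hence $|\omega^j(x)-\omega_*^j|\le\ell\,d(x)$ near $x_*$ for some $\ell>0$.

**Theorem 5.2.** *Let Assumption 5.1 hold, and let $K>0$. There are $\eta,\varepsilon,\gamma>0$ such that $d(x_{r+1})\le\gamma\,d(x_r)^2$ whenever $e_r,e_{r+1}\le\varepsilon$ and the following conditions hold.*

1. *For each $j$, we have $\Delta(\omega)\le K|\omega-\omega^j(x_r)|^4$ on $I_j=[\omega_*^j-\eta,\,\omega_*^j+\eta]$.*
2. *The function $\sigma_{r+1}(\cdot\,;x_*)$ has a maximizer in some $I_j$.*
3. *We have $\mathcal F_{r+1}(x_{r+1})\le\mathcal F_{r+1}(x_*)$.*

*Proof.* Put $d_r=d(x_r)$ and $N=8K\ell^4$. By (c), we may choose $\eta$ so that
$$\sigma(\omega;x_*)+8K|\omega-\omega_*^j|^4\le\mathcal F(x_*)\qquad\text{on each }I_j .$$
Choose $\varepsilon$ so that the local statements above apply, $\ell\varepsilon\le\eta$, and $N\varepsilon^2\le c/2$. Condition 1 gives $\Delta(\omega)\le8K|\omega-\omega_*^j|^4+Nd_r^4$ on $I_j$.

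Apply (3.1) at a maximizer of $\sigma(\cdot\,;x_{r+1})$, and then at the maximizer in condition 2. This gives
$$\mathcal F(x_{r+1})\le\mathcal F_{r+1}(x_{r+1})+Nd_{r+1}^4+Nd_r^4,\qquad\mathcal F_{r+1}(x_*)\le\mathcal F(x_*)+Nd_r^4 .$$
Condition 3 and Assumption 5.1(ii) now yield $c\,d_{r+1}^2\le Nd_{r+1}^4+2Nd_r^4$. Since $Nd_{r+1}^2\le c/2$, we obtain $d_{r+1}\le2\sqrt{N/c}\;d_r^2$. ∎

By (2.1), condition 1 holds if step 2 is performed at every $\omega^j(x_r)$ and the projected pencils have uniformly bounded inverses near the peaks. This is a variant of the algorithm in [7]. Condition 2 excludes a dominant spurious peak. Condition 3 holds if $x_{r+1}$ minimizes $\mathcal F_{r+1}$ over a set containing $x_*$.

Assumption 5.1 can hold in the full parametrization. Take scalar reduced systems of order one. Put $z=(1-s)/(1+s)$ and $H=z+z^3(1+z^7)/2$, and let $x_*$ be a realization of $z$. Then $\sigma(\omega;x_*)=|\cos(7\arctan\omega)|$, so (i) holds with four peaks.

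For (ii), write the nearby candidates as $\theta_0+(1+\theta_1)z/(1-\theta_2z)$. Locally, the map $x\mapsto\theta$ is a submersion with zero set $X_*$, so $d(x)=O(\|\theta\|)$. At the seven points where $z^7=1$, the error has modulus at least
$$1-\Re(\theta_0z^{-3}+\theta_1z^{-2}+\theta_2z^{-1})-O(\|\theta\|^2).$$
These seven real parts sum to zero, and they all vanish only if $\theta=0$. Hence $\mathcal F(x)\ge1+c'\|\theta\|$ near $x_*$ for some $c'>0$, which implies (ii).

## 6. Conclusion

Near a regular peak, a fourth-order error in the transfer function gives a fourth-order error in the objective by the triangle inequality. With an invertible Hessian and bounded third derivatives, one Taylor estimate turns this into Mengi's quadratic bound. Like the original theorem, our results assume that both iterates are already near the minimizer. We have not determined the rate of the unmodified algorithm at minimizers with several peaks.
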